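\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{The Sharp Angle Between the Partition Center and the Optimal Projection Direction for Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local orthogonal decomposition improves inverted-file maximum inner product search by quantizing one direction of each residual separately. The optimal direction is the top eigenvector of the second moment of the queries routed to the partition. The main theorem of Wu, Guo, Kumar and Simcha asserts that, under a condition-number hypothesis, this eigenvector equals the direction of the partition center. We show that equality fails under that hypothesis, and we determine the angle $\theta$ between the two directions. For uniform queries and $m$ random unit centers in dimension $d$, we give an explicit $R(m,d)$ such that $\E\sin^2\theta$ is within absolute constants of $R(m,d)$ for all $m,d\ge3$. Moreover, $\theta^2/R(m,d)\to1$ in probability whenever $m,d\to\infty$. For $\log m=o(d)$ the rate is $m^{-1+o(1)}$, whereas the original argument, once repaired, gives order $1/\log m$ at best. We also prove nearly matching bounds for centers of varying norms, and an upper bound for all query distributions of bounded density. No condition-number hypothesis is needed.
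\end{abstract}

\section{Introduction}

Recommendation, retrieval and large scale classification often reduce to maximum inner product search (MIPS): given a query $q\in\mathbb R^d$, find the database vector $x$ that maximizes $q\cdot x$. A standard index groups the database around $m$ centers, stores compressed residuals, and scans the partitions whose centers score highest against the query \cite{PQ}.

The queries that reach a given partition are correlated with its center, so some directions of a residual deserve more precision than others. Wu, Guo, Kumar and Simcha \cite{LOD} give the extra precision to the direction of the center. This paper determines how far that choice is from the optimal one.

\subsection{Background}

We use the model and the notion of optimality of \cite{LOD}. Throughout, $m,d\ge3$, and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^d$.
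\begin{itemize}
\item \textbf{Centers}: $c_j=h_ju_j$, where $h_1\ge\dots\ge h_m>0$ are fixed and $u_1,\dots,u_m$ are independent with law $\sigma$.
\item \textbf{Routing}: the cell $K_i$ consists of the unit vectors $q$ with $q\cdot c_i\ge q\cdot c_j$ for all $j$. Unless stated otherwise, the query has law $\sigma$ and is independent of the centers. We write $J$ for the index of its cell.
\item \textbf{Local orthogonal decomposition (LOD)}: the component of a residual along a unit vector $v$ is stored accurately. If the remaining errors are isotropic, the best $v$ for partition $i$ maximizes $v^TM_iv$. Here $M_i=\E_q(qq^T\mid q\in K_i)$, with all centers held fixed.
\item \textbf{Angle}: the optimal direction $v_i$ is a top unit eigenvector of $M_i$. We put $\theta_i=\arccos|v_i\cdot u_i|$ and $\theta=\theta_J$.
\end{itemize}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\lesssim_\eps$ allows dependence on $\eps$.

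\subsection{The Equality Claim}

Let $\gamma$ be the condition number of the compression of $M_J$ to $u_J^\perp$. Theorem 3 of \cite{LOD} asserts that $\theta=0$ with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:hyp}
\gamma<(d-2)L_2^2,\qquad L_2^2=\max_i\frac{h_i^2}{h_1^2}\Big[1-\Big(\frac{\eta_1\sqrt d\log(1/\delta)}{i}\Big)^{2/(d+1)}\Big].
\end{equation}
Here $\eta_1$ is a constant and $L_2$ is their lower confidence bound for $q\cdot u_J$.

Write $a=u_J^TM_Ju_J$, and let $b$ be the top eigenvalue of the compression. The proof in \cite{LOD} bounds $(\sqrt a\cos\theta+\sqrt b\sin\theta)^2$ by $a$ when $a>b$, but the maximum of this expression is $a+b$. Corollary~\ref{cor} shows that the statement itself fails. What the comparison of $a$ and $b$ does give, because $M_J\succeq a\,v_Jv_J^T$ and $\tr M_J=1$, is
\begin{equation}\label{eq:repair}
\sin^2\theta\le\frac ba\le\frac{\gamma}{(d-1)a}.
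\end{equation}
For equal norms and $\log m\le d$, the right side is typically of order $\gamma/\log m$.

\subsection{Contributions}

\begin{itemize}
\item We remove $\gamma$ from \eqref{eq:repair} for all $m$, $d$ and norms, and we allow queries of bounded density (Theorem~\ref{thm:general}).
\item For varying norms and $\log m=o(d)$, we bound $\E\sin^2\theta$ from both sides in terms of a collision probability. The upper bound is exponentially smaller than \eqref{eq:repair} (Theorem~\ref{thm:norms}).
\item For equal norms, we find the order of $\E\sin^2\theta$ uniformly in $m$ and $d$, and the asymptotic value of $\theta$ including its constant (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\textbf{Query-Aware Quantization}. Guo et al.\ \cite{QUIP} weight quantization errors by the global second moment of the queries. Anisotropic vector quantization \cite{ScaNN} weights a query by its score against one data point, and for uniform queries the preferred axis then follows from symmetry. GleanVec \cite{Glean} learns a query-aware projection for each cluster. In our problem the competing centers break the symmetry, and we measure by how much. We know of no earlier correction or sharpening of Theorem 3 of \cite{LOD}.

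\textbf{Cell Centroids}. The closest results concern the first moment of a cell. Balanov, Bendory and Huleihel \cite{BBH} show that the mean of the Gaussian noise assigned to a template aligns with it as the dimension and the number of weakly correlated templates grow. In a study of spherical $K$-means, Balanov and Bendory \cite{BB} control the extent of a random spherical cell on the scale $m^{-1/(d-1)}$, with constants depending on $d$. Our rate has the same scale for fixed $d$, and also gives the dependence on $d$. Balanov, Zabatani and Bendory \cite{BZB} show that thresholding noise of covariance $\Sigma$ against a template $x$ produces the direction $\Sigma x$. Proposition~\ref{prop} is the analogue for routing.

\textbf{Voronoi Cells in High Dimension}. Alishahi and Sharifitabar \cite{AS} proved that the volume of the typical Poisson--Voronoi cell has exponentially small variance; see also \cite{DGLW}, and \cite{IKM} for the shape of the cell. The rate $d^{-1/2}(4/\sqrt{27})^d$ from this literature \cite{AS,Yao} reappears at the Euclidean end of our formula. We borrow from it the use of two-point void probabilities. The linearization that we use is H\'ajek's projection \cite{Hajek}.

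\section{Methods}

We reduce the eigenvector to a single random vector, and then study that vector one latitude at a time. All proofs are in the Appendix.

\subsection{Spherical Caps}

Let $X$ be one coordinate of a point with law $\sigma$, and write $s=\sqrt{1-t^2}$. The density of $X$ is $f(t)=f_ds^{d-3}$, where $f_d\sim\sqrt{d/(2\pi)}$. For $0\le t<1$, the tail $Q(t)=\Pr\{X>t\}$ satisfies
\begin{equation}\label{eq:cap}
Q(t)\le e^{-dt^2/2},\qquad Q(t)\asymp\frac{s^{d-1}}{1+t\sqrt d},\qquad Q(t)\sim\frac{s^{d-1}}{t\sqrt{2\pi d}}\ \text{ if }dt^2\to\infty .
\end{equation}
The first bound is in \cite{Tkocz}. The others follow because $-f_ds^{d-1}/((d-1)t)$ has derivative $f(t)\big(1+s^2/((d-1)t^2)\big)$. Define $\tau$ by $Q(\tau)=1/m$. Then \eqref{eq:cap} and $f\le f_d$ give $\tau^2\asymp\min(1,(\log m)/d)$.

The expected number of centers that score above $y$ is $\Lambda(y)=\sum_jQ(y/h_j)$. For $0<x<m$ we have $\sum_i\Pr\{\Lambda(h_iX)\le x\}=x$. Hence, for every $\phi\ge0$,
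\begin{equation}\label{eq:push}
\sum_i\int\phi(\Lambda(h_it))f(t)\,dt=\int_0^m\phi(x)\,dx .
\end{equation}

\subsection{From the Eigenvector to a Vector}

Fix $i$ and condition on $u=u_i$. We omit the index $i$ where possible. Put
\[
N=\int_Kqq^T\,d\sigma,\qquad V=\sigma(K),\qquad A=u^TNu,\qquad F=Nu-Au,
\]
and let $\lambda$ be the top eigenvalue of $N$. Note that $\E\sin^2\theta=\sum_i\E[V_i\sin^2\theta_i]$.

\begin{lemma}\label{lem:det}
For any centers with $V>0$:
\begin{enumerate}
\item[(i)] $\lambda\cos^2\theta_i\le A$, \ $|F|\le\lambda\sin\theta_i$, \ and \ $V\sin^2\theta_i\le2(V-A)$;
\item[(ii)] if $A>V/d$, then $\tan\theta_i\le|F|/(A-V/d)$;
\item[(iii)] $\lambda^2/V\lesssim\tau^4(V+1/m)$.
\end{enumerate}
\end{lemma}

Part (ii) needs no condition number, because convexity of the cell already supplies a spectral gap.

\subsection{Slices of a Cell}

Write $q=tu+sw$ and $u_j=X_ju+(1-X_j^2)^{1/2}z_j$, where $w$ and the $z_j$ are independent uniform unit vectors in $u^\perp$. Let $Y_j$ indicate that $q\cdot c_j>q\cdot c_i$. For fixed $q$, its mean is $Q_j=Q(th_i/h_j)$. We have
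\[
Y_j=\one\{w\cdot z_j>a_j(t)\},\qquad a_j(t)=\frac{t\,(h_i/h_j-X_j)}{s\,(1-X_j^2)^{1/2}}.
\]
Direct integration gives
\[
\E_w[wY_j]=\psi_j(t)z_j,\qquad \psi_j(t)=k_d\big(1-a_j(t)^2\big)_+^{(d-2)/2},\qquad k_d=\frac{f_{d-1}}{d-2}\sim\frac1{\sqrt{2\pi d}}.
\]
Define the slices $U(t)=\E_w\one_K(q)$ and $W(t)=\E_w[w\one_K(q)]$. Then
\[
V=\int Uf\,dt,\qquad A=\int t^2Uf\,dt,\qquad F=\int tsWf\,dt .
\]

Take a second query $q'=tu+sw'$ with $w'$ independent, and put $\xi=w\cdot w'$. Let $I_j(\xi)$ be the probability that center $j$ beats center $i$ at both queries. This is the measure of the intersection of two equal caps. It is nondecreasing in $\xi$, as one sees by reflecting in the bisector of two positions of $q'$. Both queries lie in $K$ with probability
\[
G(\xi)=\prod_{j\ne i}\big(1-2Q_j+I_j(\xi)\big).
\]
Let $H=\prod_{j\ne i}(1-Q_j)$, and let $H_j$ be the same product without the factor $j$. Fubini's theorem and $\E\xi=0$ give $\E W=0$ and
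\begin{gather}
\E U=H,\quad \E U^2=\E G(\xi),\quad \E|W|^2=\E[\xi(G(\xi)-G(0))],\quad \E(W\mid u_j)=-H_j\psi_jz_j,\label{eq:two}\\
\E I_j(\xi)=\E(\E_wY_j)^2,\qquad \E[\xi(I_j(\xi)-I_j(0))]=\E\psi_j^2 .\label{eq:one}
\end{gather}
Both integrands with the factor $\xi$ are nonnegative. We can therefore compare them pointwise without losing the cancellation in $W$. Lower bounds come from the next lemma.

\begin{lemma}\label{lem:low}
Let $\alpha_1,\dots,\alpha_m$ be bounded nonnegative functions, and put
\[
\Delta=\sum_i\sum_{j\ne i}\int_0^1ts\,\big[H_j(t)-H_j(-t)\big]\,\E[\alpha_j(X_j)\psi_j(t)]\,f(t)\,dt,
\]
where the inner quantities refer to cell $i$. All integrands are nonnegative, and
\[
\Delta^2\lesssim\tau^4\,\E\sin^2\theta\,\sum_j\E\alpha_j(X)^2 .
\]
\end{lemma}

\section{Analysis}

\subsection{Alignment Without a Condition Number}

We begin with the most general setting. The query law may depend on the centers, so queries may cluster around them.

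\begin{theorem}\label{thm:general}
Let $m$, $d$ and the norms be arbitrary. Suppose that, given the centers, the query has density at most $B$ with respect to $\sigma$. Let $L>0$ satisfy $\Pr\{q\cdot u_J\ge L\}\ge1-\delta$. Then, with probability at least $1-3\delta$,
\[
\sin^2\theta\le\frac{16\log(4B/\delta)}{(d-1)L^2}.
\]
\end{theorem}

For uniform queries $B=1$, and Theorem 2 of \cite{LOD} supplies $L=L_2$. Thus $dL_2^2\to\infty$ by itself forces the angle to be small.

The true decay is much faster. Define $y_*$ by $\Lambda(y_*)=1$, and put
\[
p_j=Q(y_*/h_j),\qquad \chi=\sum_jp_j^2 .
\]
The $p_j$ sum to one, so $1/\chi$ is an effective number of competing centers. It equals $m$ for equal norms.

\begin{theorem}\label{thm:norms}
Let the norms be arbitrary. Along any sequence with $\log m=o(d)$ and $\chi\to0$, we eventually have
\[
\frac{\chi}{\log^2m}\lesssim\E\sin^2\theta\le\chi^{1-o(1)} .
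\]
\end{theorem}

Two remarks relate this to \eqref{eq:hyp}:
\begin{itemize}
\item Since $p_i\le1/i$, we have $\chi\le p_1\le e^{-d\tilde L^2/2}$, where $\tilde L=\max_{i\ge2}(h_i/h_1)Q^{-1}(1/i)$. This $\tilde L$ is the analogue of $L_2$ with exact cap quantiles. The quantity $d\tilde L^2$ has moved from the denominator of the bound to its exponent.
\item Suppose that $m\to\infty$, $\log m=o(d)$ and $h_{\lceil m/2\rceil}\ge\vartheta h_1$ for a fixed $\vartheta>0$. Then the two bounds have the same exponent, and $\E\sin^2\theta=\chi^{1+o(1)}\le m^{-\vartheta^2+o(1)}$.
\end{itemize}

\subsection{The Sharp Angle}

For equal norms we can cover every regime and identify the constant. Given $t\in[-1,1]$, define $\rho\in[0,1]$ and $\beta>0$ by
\begin{equation}\label{eq:rho}
\rho(1+\rho)=2t^2,\qquad \beta^2=\frac{1+\rho}{(1+\rho/2)^3}.
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
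Let all norms be equal. With $Q(\tau)=1/m$, and with $\rho,\beta$ evaluated at $t=\tau$, put
\[
R(m,d)=\Gamma\Big(1+\frac1{1+\rho}\Big)^2\,\frac{1+\rho/2}{\sqrt{1+2\rho}}\cdot\frac{1-\tau^2}{\tau\sqrt{2\pi d}}\;\beta^{d-1}.
\]
\begin{enumerate}
\item[(a)] For all $m,d\ge3$, we have $\E\sin^2\theta\asymp R(m,d)$.
\item[(b)] If $m,d\to\infty$, at any relative speed, then $\theta^2/R(m,d)\to1$ in probability.
\end{enumerate}
\end{theorem}

By \eqref{eq:cap}, the rate takes simpler forms as $m,d\to\infty$:
\begin{itemize}
\item If $\log m=o(d)$, then $R\sim m^{-1}\exp\big(d\tau^4+O(d\tau^6)\big)=m^{-1+o(1)}$. If $\log m=o(d^{2/3})$, this becomes
\[
R\sim\frac1m\exp\Big(\frac{4\log^2m}{d}\Big).
\]
In particular, $\sqrt m\,\theta\to1$ in probability when $\log m=o(\sqrt d)$.
\item If $(\log m)/d\to r\in(0,\infty)$, then $R^{1/d}$ tends to the value of $\beta$ at $t^2=1-e^{-2r}$.
\item If $(\log m)/d\to\infty$, then $R=m^{-2/(d-1)}\big(4/\sqrt{27}+o(1)\big)^d$.
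\end{itemize}

\subsection{Consequences for the Choice of Direction}

By Lemma~\ref{lem:det}(i), the center captures at least a fraction $\cos^2\theta$ of the query energy that the optimal direction captures. For equal norms, the expected relative loss from using the center is therefore $O(R(m,d))$. The two directions are nevertheless distinct.

\begin{corollary}\label{cor}
Take equal norms, a fixed $\delta\in(0,1)$, $m=d^3$ and $d\to\infty$. Then $\gamma\to1$ in probability, so \eqref{eq:hyp} holds with probability tending to one. However, $\Pr\{\theta=0\}\to0$.
\end{corollary}

Some restriction on the query law is necessary even for approximate alignment. In the next statement queries are not normalized, and cells are the corresponding cones.

\begin{proposition}\label{prop}
Take equal norms, and let $q\sim N(0,\Sigma)$ be independent of the centers, with $\tr\Sigma=d$ and $\|\Sigma\|=O(1)$. Let $m\to\infty$ and $\log m=o(d)$. Then, in probability, the angle between the lines of $v_J$ and $\Sigma u_J$ tends to zero, and $\cos^2\theta-d/\tr(\Sigma^2)\to0$.
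\end{proposition}

\section{Conclusion}

The partition center is not exactly the optimal LOD direction. For uniform queries and equal norms, its angle to the optimum is asymptotically $\sqrt{R(m,d)}$, which is about $1/\sqrt m$ for polynomially many partitions. For varying norms our two-sided bounds require $\log m=o(d)$ and do not identify the constant. As in the analysis of \cite{LOD}, we have treated random centers and conditioned on the top partition. Learned centers and multiple probes remain open.

\section{Appendix}

We use two standard facts. First, a standard Gaussian vector conditioned on a convex set has covariance at most the identity \cite{BL}. Second, the even moments of $\sqrt dX$ are at most the Gaussian ones, so $\E e^{dX^2/4}\le\sqrt2$ in every dimension. For a random vector $Z$ we write $\|Z\|_2=(\E|Z|^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:det}}

Since $N\succeq\lambda v_iv_i^T$, we have $A\ge\lambda\cos^2\theta_i$ and $V-A\ge\lambda\sin^2\theta_i\ge A\sin^2\theta_i$. These give the first and third claims of (i).

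Take an orthonormal eigenbasis of $N$ containing $v_i$. Let $\ell$ be the eigenvalue of a basis vector $e$ chosen with probability $(u\cdot e)^2$. Then $\ell$ has mean $A$ and variance $|F|^2$. Hence $|F|^2\le\E(\ell-\lambda)^2\le\lambda^2\sin^2\theta_i$.

For (ii), condition a standard Gaussian $g$ on the convex cone over $K$. Its length and direction remain independent, so its second moment matrix is $dN/V$. This matrix is a covariance bounded by the identity plus a matrix of rank at most one. The second eigenvalue of $N$ is therefore at most $V/d$. Cantelli's inequality gives
\[
\sin^2\theta_i\le\Pr\{\ell\le V/d\}\le\frac{|F|^2}{|F|^2+(A-V/d)^2}.
\]

For (iii), Jensen's inequality gives $e^{d\lambda/(4V)}\le\sqrt2/V$. Thus $\lambda^2/V\lesssim d^{-2}V\log^2(e^2/V)$. The function $V\log^2(e^2/V)$ increases on $(0,1]$, so it is at most $(V+1/m)\log^2(e^2m)$. Combining this with $\lambda^2/V\le V$ proves (iii). \qed

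\subsection{Proof of Lemma~\ref{lem:low}}

The integrands are nonnegative because $H_j$ is nondecreasing. Put $T_i=-\sum_{j\ne i}\alpha_j(X_j)z_j$ and $\mathcal E=\sum_j\E\alpha_j(X)^2$. Then $\E|T_i|^2\le\mathcal E$. Since $\psi_j$ is even in $t$, \eqref{eq:two} gives $\Delta=\sum_i\E[F_i\cdot T_i]$. By Lemma~\ref{lem:det}(i), (iii) and Cauchy--Schwarz,
\[
\Delta^2\lesssim\tau^4\,\E\sin^2\theta\,\sum_i\E\big[(V_i+1/m)|T_i|^2\big].
\]

Fix $q=tu_i+sw$. Since $\E[\alpha_jz_j]=0$, we have $|\E[\alpha_jz_j(1-Y_j)]|^2\le Q_j\E\alpha_j^2$. A product of the factors $1-Q_l$ over all but at most three of the $m$ indices is at most $e^{3-\Lambda}$, where $\Lambda=\Lambda(h_it)$. Expanding $|T_i|^2$ and using independence, we get
\[
\E[\one_{K_i}(q)|T_i|^2]\le e^{3-\Lambda}\Big[\mathcal E+\Big(\sum_j\sqrt{Q_j\E\alpha_j^2}\Big)^2\Big]\le e^{3-\Lambda}(1+\Lambda)\mathcal E .
\]
By \eqref{eq:push}, $\sum_i\E[V_i|T_i|^2]\le2e^3\mathcal E$, which completes the proof. \qed

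\subsection{Proof of Theorem~\ref{thm:general}}

Let $\mu$ be the query law given the centers. Let $b_i$ be the maximum of $e^TM_ie$ over unit vectors $e\perp u_i$, attained at $e_i$. Apply Jensen's inequality, and then Cauchy--Schwarz on each slice:
\[
\mu(K_i)e^{(d-1)b_i/8}\le B\int\E_w\big[e^{(d-1)(w\cdot e_i)^2/8}\one_{K_i}\big]f\,dt\le2^{1/4}B\int\sqrt U f\,dt .
\]
Now $\E\sqrt U\le\sqrt H\le e^{(1-\Lambda(h_it))/2}$. Summing over $i$ with \eqref{eq:push} gives
\[
\E e^{(d-1)b_J/8}\le2^{5/4}\sqrt e\,B<4B.
\]
So $b_J\le8\log(4B/\delta)/(d-1)$ with probability at least $1-\delta$.

The $\mu$-fraction of $K_J$ on which $q\cdot u_J<L$ has mean at most $\delta$. With probability at least $1-2\delta$ it is at most $1/2$, and then $u_J^TM_Ju_J\ge L^2/2$. The first inequality in \eqref{eq:repair} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:norms}}

Fix $0<\eps<1/20$. All statements below hold far enough along the sequence. Put $\ell=\log(1/\chi)$ and $t_*=y_*/h_1$. Since $1/m\le\chi\le p_1\le\sqrt\chi$, we have $m\to\infty$, $t_*\to0$, $dt_*^2\to\infty$ and $\ell\le\log m$. By \eqref{eq:cap}, $\ell\le2\log(1/p_1)\lesssim dt_*^2$.

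Define $y_0$ by $\Lambda(y_0)=\ell$. For $t\ge t_*$, \eqref{eq:cap} gives $Q((1-\eps)t)\gtrsim e^{\eps(d-1)t_*^2/2}Q(t)$. Hence $\Lambda((1-\eps)y_*)>\ell$, and so $y_0\ge(1-\eps)y_*$.

\textbf{The core of a cell}. Fix $i$ and put $t_0=y_0/h_i$, so that $dt_0^2\ge4$. The core is the part of $K_i$ with $t_0\le t\le\eps$. A superscript $\circ$ marks integrals over the core, and a prime marks integrals over the rest of the cell. On core slices, $\max_jQ_j=o(1)$ and $H\ge e^{-2\ell}\ge m^{-2}$.

If $\xi\le\eps$, then $q\cdot q'\le2\eps$. A center $j$ that beats $i$ at both queries has $u_j\cdot(q+q')\ge2y_0/h_j$. Therefore
\[
I_j(\eps)\le Q\big(\sqrt{2-8\eps}\;y_*/h_j\big)\lesssim_\eps p_j^{2-9\eps}.
\]
The last step uses two consequences of \eqref{eq:cap}: $Q(kt)\lesssim s^{k^2(d-1)}$ for $k\ge1$, by Bernoulli's inequality, and $s^{d-1}\lesssim_\eps Q(t)^{1-\eps/2}$. By Jensen's inequality, $\sum_jp_j^{2-z}\le\chi^{1-z}$ for $0\le z\le1$. In particular, $\sum_jI_j(\eps)\to0$.

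It follows that on the box $0\le I_j\le I_j(\eps)$, every partial derivative of $\prod_j(1-2Q_j+I_j)$ lies in $[0,2H^2]$. The value of this product at the origin is at most $H^2$. Put $\eta_0=\Pr\{\xi>\eps\}$, which is smaller than any fixed power of $1/(md)$. Then \eqref{eq:two} and \eqref{eq:one} give
\[
\Var U\le2H^2\sum_jI_j(\eps)+\eta_0,\qquad \E|W|^2\le2H^2\sum_j\E\psi_j^2+\eta_0 .
\]
H\"older's inequality gives $\psi_j\lesssim_\eps d^{-1/2}(\E_wY_j)^{1-\eps}$. By \eqref{eq:one} and Jensen's inequality, $\E\psi_j^2\lesssim_\eps d^{-1}(I_j(\eps)+\eta_0)^{1-\eps}$. Hence there is $\eta\lesssim_\eps\chi^{1-11\eps}$ such that, on all core slices of all cells,
\[
\Var U\le\eta H^2,\qquad \E|W|^2\le\eta H^2/d\le\eta t^2H^2 .
\]

Minkowski's integral inequality now yields
\[
\Var V^\circ\le\eta(\E V^\circ)^2,\qquad \Var A^\circ\le\eta(\E A^\circ)^2,\qquad \E|F^\circ|^2\le\eta(\E A^\circ)^2.
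\]
Let $\Theta=\min(1,|F^\circ|/A^\circ)^2$, with $\Theta=1$ if $A^\circ=0$. When $t_0<\eps$, splitting on the event $A^\circ\ge\E A^\circ/2$ gives $\E\Theta\le8\eta$. Otherwise $V^\circ=0$. In both cases,
\begin{equation}\label{eq:core}
\E[V^\circ\Theta]\le\E V^\circ\,\E\Theta+\sqrt{\Var V^\circ\;\E\Theta}\le11\eta\,\E V^\circ .
\end{equation}

\textbf{Upper bound}. If $V'\ge V^\circ$, then $V\sin^2\theta_i\le2V'$. Otherwise $A\ge t_0^2V/2\ge2V/d$, and Lemma~\ref{lem:det}(ii) gives $\tan\theta_i\le2|F|/A$. Also $|F'|^2\le\lambda A'\le AA'/\cos^2\theta_i$, because $0\preceq N'\preceq N$. Thus
\[
\sin\theta_i\le2|F^\circ|/A^\circ+2\sqrt{A'/A}.
\]
In either case,
\[
V\sin^2\theta_i\lesssim V^\circ\Theta+V'+A'/t_0^2\lesssim V^\circ\Theta+V'+d\int_{K_i}t^2\one\{t\notin[0,\eps]\}\,d\sigma .
\]
Take expectations and sum over $i$. The first term contributes at most $11\eta$, by \eqref{eq:core}. The second contributes at most $e^{-\ell}+mQ(\eps)$. The third contributes at most $m2^{1-m}+dmQ(\eps)$, since $H\le2^{1-m}$ for $t<0$. The last two contributions are $O(\chi)$. So $\E\sin^2\theta\lesssim_\eps\chi^{1-11\eps}$ for every small $\eps$, as required.

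\textbf{Lower bound}. Apply Lemma~\ref{lem:low} with the constant functions $\alpha_j=p_j$. Keep only those $t$ in
\[
\mathcal T_i=\{t\le1/2:\ 1\le\Lambda(h_it)\le2\}.
\]
On this set $y_0\le h_it\le y_*$, $H_j(t)\ge e^{-4}$ and $H_j(-t)\le2^{2-m}$. Moreover $t\ge d^{-1/2}$, and
\[
\E\psi_j\ge\E[(u_j\cdot w)Y_j]=s\,\E\big[X\one\{X>th_i/h_j\}\big]\gtrsim p_j/\sqrt d .
\]
By \eqref{eq:push}, $\sum_{i\ne j}\Pr\{X\in\mathcal T_i\}\ge1-mQ(1/2)-Q(y_0/h_1)=1-o(1)$ for each $j$. Hence $\Delta\gtrsim\chi/d$. Since $\tau^2\asymp(\log m)/d$, the lemma gives $\E\sin^2\theta\gtrsim\chi/\log^2m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By symmetry we work with cell $1$ and write $I=I_j$. We multiply $N$, $V$, $A$, $F$ and $\lambda$ by $m$, which does not affect Lemma~\ref{lem:det}(i) and (ii). Then $\E V=1$, and the law of $\theta$ is that of $\theta_1$ weighted by $V$. Put $S=V-A$.

\textbf{Step 1: one competitor}. Let $\kappa(t)=\E\psi_j(t)^2$. It is even and nonincreasing in $|t|$. In this step $0\le t<1$, and $\rho,\beta$ are evaluated at $t$.

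From \eqref{eq:rho}, $s^2=(1-\rho)(1+\rho/2)$. Logarithmic differentiation in $\rho$ shows that $\beta$ decreases from $1$ to $4/\sqrt{27}$, while $\beta/s$ increases from $1$.

Put $r=\sqrt{(1-X_j)/(1+X_j)}$. Then $a_j(t)=tr/s$, and $r$ has law $f_d\,(2r/(1+r^2))^{d-1}dr/r$. Substitute $r=r_*(t)\zeta$, where
\[
r_*(t)^2=\frac{1-\rho}{1+\rho}=\frac{s^2}{(1+\rho)(1+\rho/2)}.
\]
This gives $a_j(t)^2=\rho\zeta^2/(2+\rho)$ and
\[
\kappa(t)=k_d^2f_d\,(s\beta)^{d-1}(1+\rho/2)\int_0^\infty\varphi(\zeta)^{d-2}\,\frac{2\,d\zeta}{n(\zeta)},
\]
where
\[
n(\zeta)=1+\rho+(1-\rho)\zeta^2,\qquad \varphi(\zeta)=\frac{\zeta(2+\rho-\rho\zeta^2)_+}{n(\zeta)}.
\]
Wherever $\varphi>0$, we have
\[
1-\varphi(\zeta)=\frac{(\zeta-1)^2(1+\rho+\rho\zeta)}{n(\zeta)}\ge\frac{(\zeta-1)^2}{1+\zeta^2},\qquad n(\zeta)\ge\max(1,\zeta^2-1)\ge\frac{1+\zeta^2}3 .
\]
The integrand is thus at most $6(1+\zeta^2)^{-1}(2\zeta/(1+\zeta^2))^{d-2}$ for every $\rho$. Near $\zeta=1$, we have $1-\varphi=\frac{1+2\rho}2(\zeta-1)^2+O(|\zeta-1|^3)$. Laplace's method therefore applies uniformly in $t$:
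\begin{equation}\label{eq:kappa}
\kappa(t)\asymp\frac{(s\beta)^{d-1}}d\quad(d\ge3),\qquad \kappa(t)\sim\frac{1+\rho/2}{\sqrt{1+2\rho}}\,\frac{(s\beta)^{d-1}}{2\pi d}\quad(d\to\infty).
\end{equation}
It also shows that the range $|\zeta-1|\le d^{-1/4}$ carries a fraction $1-o(1)$ of $\kappa(t)$, uniformly in $t$.

We also need a bound on $\E I$ for $t>0$. If $a_j\ge t/4$, then $\E_wY_j\le4\psi_j/t$. The event $a_j<t/4$ means $r<s/4$. By \eqref{eq:cap} and \eqref{eq:kappa}, its probability is $\lesssim(s/2)^{d-1}\lesssim\kappa(t)$. So \eqref{eq:one} gives
\begin{equation}\label{eq:EI}
\E I(\xi)\lesssim\kappa(t)/t^2 .
\end{equation}

\textbf{Step 2: comparing latitudes}. For $0<x<m$, define $t_x$ by $Q(t_x)=x/m$, and put $s_x=\sqrt{1-t_x^2}$. Then $t_1=\tau$, and $mf(t)\,dt$ becomes $dx$. From now on $\rho,\beta$ are evaluated at $\tau$. Put $R_0=\beta^{d-1}/(\tau\sqrt d)$. By \eqref{eq:cap}, \eqref{eq:kappa} and $\beta\ge s_1$,
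\[
R\asymp s_1^2R_0,\qquad m\kappa(\tau)\asymp\tau^2R_0,\qquad R_0\gtrsim1/m .
\]

Let $\omega$ denote a function of the form
\[
\omega(x)=C\Big[(1+x)\Big(1+\log_+\frac1x+\log_+\frac1{m-x}\Big)\Big]^C,
\]
where the absolute constant $C$ may change from line to line. The integral of $\omega e^{-x/6}$ over $(0,m)$ is bounded. Its part outside $[1/T,T]$ tends to zero as $T\to\infty$, uniformly in $m$. We claim that, on the slice $t_x$,
\begin{equation}\label{eq:env}
|t_x|\le\omega\tau,\qquad s_x\le\omega s_1,\qquad m\kappa(t_x)\le\omega\tau^2R_0,\qquad m\,\E I\le\omega R_0 .
\end{equation}

The first bound follows from $\min(x,m-x)/m\le e^{-dt_x^2/2}$ and $|t_x|\le1$. For $x\le1$, the others follow from monotonicity and \eqref{eq:EI}.

For $1\le x\le5m/12$ we have $t_x\gtrsim d^{-1/2}$, so \eqref{eq:cap} gives
\begin{equation}\label{eq:ratio}
x\asymp(s_x/s_1)^{d-1}\,(\tau/t_x).
\end{equation}
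Both factors are at least one, so each is $\lesssim x$. For $x>5m/12$ we again have $(s_x/s_1)^{d-1}\lesssim m\lesssim x$. This proves the second bound.

If $|t_x|\le\tau$, then \eqref{eq:kappa} and the monotonicity of $\beta/s$ give $\kappa(t_x)\lesssim(s_x/s_1)^{2(d-1)}\kappa(\tau)$. Otherwise $\kappa(t_x)\le\kappa(\tau)$. This proves the third bound. The fourth follows from \eqref{eq:EI} and \eqref{eq:ratio} when $x\le5m/12$. For larger $x$, use $m\,\E I\le m\lesssim x^2R_0$.

\textbf{Step 3: second moments}. On the slice $t_x$ we have $G=\Phi(I)$, where $\Phi(z)=(1-2x/m+z)^{m-1}$. Both $I(\xi)$ and $(x/m)^2$ lie in $[(2x/m-1)_+,\,x/m]$. On that interval, $0\le\Phi'\le me^{-x/3}$. Since $H^2=\Phi((x/m)^2)$, equations \eqref{eq:two} and \eqref{eq:one} give
\begin{equation}\label{eq:slice}
\Var U\le me^{-x/3}\,\E I\le\omega e^{-x/3}R_0,\qquad \E|W|^2\le me^{-x/3}\kappa(t_x)\le\omega e^{-x/3}\tau^2R_0 .
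\end{equation}
Integrating with Minkowski's inequality and \eqref{eq:env}, we obtain
\begin{equation}\label{eq:mom}
\Var V\lesssim R_0,\qquad \Var A\lesssim\tau^4R_0,\qquad \Var S\lesssim s_1^4R_0,\qquad \E|F|^2\lesssim\tau^4R .
\end{equation}
Also $\E S=\int_0^ms_x^2(1-x/m)^{m-1}dx\lesssim s_1^2$.

\textbf{Step 4: proof of (a)}. Put $D=A-V/d$. We first show that $\E D\gtrsim\tau^2$. We have $\E A=\E X_{\max}^2$, where $X_{\max}$ is the maximum of $m$ independent copies of $X$. For $t\ge0$ and $Q=Q(t)\le1/2$,
\[
\Pr\{|X_{\max}|>t\}=1-(1-Q)^m+Q^m\ge2Q+Q(1-Q)(1-2Q),
\]
because the middle expression is nondecreasing in $m$ and equals the right side at $m=3$. The range of $t$ with $1/6\le Q\le1/3$ has left endpoint and length at least $1/(6f_d)$. Integrating against $2t\,dt$ therefore gives $\E D\gtrsim1/d$. We also have $\E D\ge(1-1/e)\tau^2-1/d$. Together these give $\E D\gtrsim\tau^2$.

Let $\mathcal B$ be the event that $V>2$ or $D<\E D/2$. By \eqref{eq:mom} and Chebyshev's inequality, $\Pr(\mathcal B)\lesssim R_0$. Use Lemma~\ref{lem:det}(ii) off $\mathcal B$ and Lemma~\ref{lem:det}(i) on $\mathcal B$:
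\[
\E[V\sin^2\theta_1]\le\frac{8\,\E|F|^2}{(\E D)^2}+2\,\E S\,\Pr(\mathcal B)+2\sqrt{\Var S\,\Pr(\mathcal B)}\lesssim R .
\]

For the lower bound, apply Lemma~\ref{lem:low} with $\alpha_j(X_j)=\psi_j(\tau)$, and keep only $1\le x\le5/4$. In that range $t_x\gtrsim\tau$ by \eqref{eq:ratio}, $s_x\ge s_1$, and $\psi_j(t_x)\ge\psi_j(\tau)$. Moreover,
\[
H_j(t_x)-H_j(-t_x)=(1-x/m)^{m-2}-(x/m)^{m-2}\gtrsim1 .
\]
Thus $\Delta\gtrsim m\tau s_1\kappa(\tau)$, and $\E\sin^2\theta\gtrsim ms_1^2\kappa(\tau)/\tau^2\asymp R$.

\textbf{Step 5: linearizing a slice}. Now let $m,d\to\infty$, so that $d\tau^2\to\infty$ and $R_0\to0$. Fix $x>0$. By \eqref{eq:cap}, relation \eqref{eq:ratio} holds with $\sim$ in place of $\asymp$. Its two factors lie on the same side of one, so both stay bounded away from zero and infinity. Hence $t_x^2-\tau^2=O(1/d)=o(\tau^2)$, and consequently
\begin{equation}\label{eq:local}
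\frac{t_x}\tau\to1,\qquad \Big(\frac{s_x}{s_1}\Big)^{d-1}\to x,\qquad \frac{t_x^2/s_x^2}{\tau^2/s_1^2}=1+\frac{s_1^2/s_x^2-1}{\tau^2}=1-\frac{2\log x+o(1)}{d\tau^2}.
\end{equation}

On the slice $t=t_x$ with $\xi=3/4$, we have $|q+q'|^2=4-s^2/2$. By \eqref{eq:cap},
\[
I(3/4)\le Q\Big(\frac t{\sqrt{1-s^2/8}}\Big)\lesssim\frac xm\Big(\frac7{7+t^2}\Big)^{(d-1)/2}=o(1/m).
\]
So $\Phi'=(1+o(1))me^{-2x}$ on $[0,I(3/4)]$. Also, since $\beta^2\ge16/27$,
\[
\Pr\{\xi>3/4\}\lesssim(7/16)^{(d-2)/2}=o(\tau^2R_0).
\]
Equations \eqref{eq:two} and \eqref{eq:one} now give
\[
\E|W(t_x)|^2\le me^{-2x}\kappa(t_x)+o(\tau^2R_0).
\]
The orthogonal projection of $W(t_x)$ onto sums of functions of single competitors is
\[
\widehat W=\sum_{j\ge2}\E(W\mid u_j)=-(1-x/m)^{m-2}\sum_{j\ge2}\psi_j(t_x)z_j .
\]
Its second moment is $(1+o(1))me^{-2x}\kappa(t_x)$. By Pythagoras, $\|W(t_x)-\widehat W\|_2^2=o(\tau^2R_0)$.

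\textbf{Step 6: summing the slices}. Put $\nu=1/(1+\rho)$ and $a_*^2=\rho/(2+\rho)$. By \eqref{eq:local}, $r_*(t_x)/r_*(\tau)\to1$. By Step 1, we can therefore choose a window $|r/r_*(\tau)-1|\le o(1)$ that carries a fraction $1-o(1)$ of both $\kappa(\tau)$ and $\kappa(t_x)$.

On this window $a_j(\tau)^2=(1+o(1))a_*^2$. Since $a_*^2/(1-a_*^2)=\rho/2=\nu\tau^2$, \eqref{eq:local} gives, uniformly on the window,
\[
\frac{\psi_j(t_x)}{\psi_j(\tau)}=\Big(1+\frac{2\nu\log x+o(1)}d\Big)^{(d-2)/2}=x^\nu+o(1).
\]
As $\kappa(t_x)=O(\kappa(\tau))$, it follows that $\E(\psi_j(t_x)-x^\nu\psi_j(\tau))^2=o(\kappa(\tau))$. Put $Z=\sum_{j\ge2}\psi_j(\tau)z_j$. With Step 5, we get for each fixed $x$
\[
\|W(t_x)+e^{-x}x^\nu Z\|_2=o\big(\tau\sqrt{R_0}\big).
\]
Recall that $F=\int_0^mt_xs_xW(t_x)\,dx$. The bounds \eqref{eq:env} and \eqref{eq:slice} control the integral outside $[1/T,T]$ and give dominated convergence inside. Hence
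\begin{equation}\label{eq:lin}
\|F+\tau s_1\Gamma(1+\nu)Z\|_2=o\big(\tau^2\sqrt R\big).
\end{equation}
The same domination gives $\E A\sim\tau^2$ and $\E X_{\max}\sim\tau$.

\textbf{Step 7: proof of (b)}. We show that $|Z|^2/(m\kappa(\tau))\to1$ in probability. The off-diagonal part of $|Z|^2$ has mean zero and variance at most $2(m\kappa(\tau))^2/(d-1)$.

In the diagonal part $\sum_j\psi_j(\tau)^2$, the terms outside the window have total mean $o(m\kappa(\tau))$. On the window, for large $m$ and $d$,
\[
1-a_j(\tau)^2=(1-a_*^2)(1+o(a_*^2))\le(1-a_*^2)\sqrt{1+a_*^2}=\beta .
\]
Each term in the window is therefore $\lesssim\beta^{d-1}/d\asymp m\kappa(\tau)/(\tau\sqrt d)=o(m\kappa(\tau))$. These truncated terms are independent. Their sum has mean $(1+o(1))m\kappa(\tau)$ and variance $o((m\kappa(\tau))^2)$, which proves the claim.

By \eqref{eq:mom}, we have $A/\tau^2\to1$, $V/(d\tau^2)\to0$ and $|F|/\tau^2\to0$ in probability. With probability tending to one, Lemma~\ref{lem:det} gives
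\[
\frac{|F|\cos^2\theta_1}A\le\sin\theta_1\le\frac{|F|}{A-V/d}.
\]
So $\theta_1=(1+o_P(1))|F|/\tau^2$. By \eqref{eq:lin},
\[
\theta_1^2=(1+o_P(1))\,\Gamma(1+\nu)^2\,\frac{s_1^2}{\tau^2}\,m\kappa(\tau).
\]
By \eqref{eq:kappa} and $ms_1^{d-1}\sim\tau\sqrt{2\pi d}$, the right side is $(1+o_P(1))R$. Finally, $\E|V-1|\to0$, so the same holds for $\theta$. \qed

\subsection{Proof of Corollary~\ref{cor}}

We keep the notation of the previous proof. Here $s_1\to1$ and $R_0\asymp d^{-3}$. Let $P$ be the projection onto $u^\perp$. Then
\[
PNP-\frac{S}{d-1}P=\int_0^ms_x^2\,\E_w\Big[\Big(ww^T-\frac P{d-1}\Big)\one_K\Big]dx .
\]
Since $\E\xi^2=1/(d-1)$, the expected squared Frobenius norm of the inner average is
\[
\E\Big[\Big(\xi^2-\frac1{d-1}\Big)\big(G(\xi)-G(-1)\big)\Big]\le me^{-x/3}\,\E I\le\omega e^{-x/3}R_0 .
\]
By Minkowski's inequality, $PNP-SP/(d-1)$ has norm $O_P(d^{-3/2})$. Also $S\to1$ in probability. Thus $\gamma\to1$ in probability for cell $1$, and hence for cell $J$. Since $(d-2)L_2^2\to\infty$, condition \eqref{eq:hyp} holds with probability tending to one. Theorem~\ref{thm:main}(b) gives $\Pr\{\theta=0\}\to0$. \qed

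\subsection{Proof of Proposition~\ref{prop}}

Write $q=\Sigma^{1/2}g$ with $g$ standard Gaussian. Given the centers, let $P_i=\Pr\{J=i\}$ and $\mu_i=\E(g\mid J=i)$. Jensen's inequality gives
\[
e^{|\mu_i|^2}\le\E(e^{\mu_i\cdot g}\mid J=i)\le e^{|\mu_i|^2/2}/P_i.
\]
Hence $\sum_iP_i|\mu_i|^2\le2\sum_iP_i\log(1/P_i)\le2\log m$. On the other hand, by Step 6 above,
\[
\E[\mu_J\cdot\Sigma^{1/2}u_J]=\E\max_jq\cdot u_j=\E|q|\;\E X_{\max}\sim\sqrt{2\log m}.
\]
The functions $u^T\Sigma u$ and $|\Sigma u|^2$ are bounded and $O(1)$-Lipschitz on the sphere. By concentration of measure and a union bound, $u_J^T\Sigma u_J\to1$ and $|\Sigma u_J|^2-\tr(\Sigma^2)/d\to0$ in probability. Expanding the square now gives
\[
\E\big|\mu_J/\sqrt{2\log m}-\Sigma^{1/2}u_J\big|^2\to0 .
\]
The event $J=i$ is a convex set of vectors $g$, so the conditional covariance of $g$ is at most the identity. Therefore
\[
\frac{M_J}{2\log m}-(\Sigma u_J)(\Sigma u_J)^T\to0
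\]
in operator norm, in probability. Since $|\Sigma u_J|\ge u_J^T\Sigma u_J\to1$, the line of the top eigenvector approaches that of $\Sigma u_J$. Hence $\cos^2\theta=(u_J^T\Sigma u_J)^2/|\Sigma u_J|^2+o_P(1)=d/\tr(\Sigma^2)+o_P(1)$. \qed

\end{document}
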